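# Coordinate-Free Kernels on Nonlinear Dynamical Systems and the Unitary Dual of the $C^1$ Diffeomorphism Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive definite kernels that compare nonlinear dynamical systems are usually built from an auxiliary kernel on the state space, so their values depend on coordinates. In this paper, we determine the form of all $C^1$-continuous kernels that do not. Our main result classifies all continuous unitary representations of the group of $C^1$ diffeomorphisms of a closed manifold of dimension $d\ge2$. Each one is a direct sum of weighted Perron-Frobenius representations that move $n$ points, with weights given by a representation of a Lie group locally isomorphic to $GL_d(\mathbb R)^n$. We deduce an analogue of Moore's ergodicity theorem. We also show that a coordinate-free kernel on diffeomorphisms with finitely many initial values cannot separate systems that are conjugate by a map isotopic to the identity. We relate these results to Martin's metric and the Binet-Cauchy kernels, and illustrate them with rotations.

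## 1 Introduction

To apply kernel methods to dynamical systems, one needs a positive definite kernel whose arguments are the systems themselves. Martin [16] obtained a Hilbertian metric on ARMA models from their cepstra, and De Cock and De Moor [5] expressed it through subspace angles. Vishwanathan, Smola and Vidal [24] introduced the Binet-Cauchy kernels. Ishikawa, Fujii, Ikeda, Hashimoto and Kawahara [7] unified these constructions and carried them over to nonlinear systems by means of Perron-Frobenius operators. See [8, 21] for later developments.

Martin's metric does not refer to a basis of the state space. The nonlinear metric of [7], in contrast, observes states through the feature map of an auxiliary kernel, and the experiments there give different results for the Szegő and Gaussian kernels. Which kernels need no such choice, that is, are unchanged when the same change of coordinates is applied to both systems? For Riemannian metrics on probability densities, the analogous question singles out the Fisher-Rao metric [3].

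A coordinate-free kernel gives a unitary representation of the diffeomorphism group, so one has to know these representations. Many have been constructed since the 1970s, by Ismagilov [9], Kirillov [13], Vershik, Gelfand and Graev [23], and Goldin, Menikoff and Sharp [6]; see also [20]. There are rigidity results under additional hypotheses, such as positivity of energy [10]. Complete classifications exist for some other large groups, including the infinite symmetric group [14] and oligomorphic groups [22], and $\mathrm{Homeo}_+[0,1]$ has no nontrivial unitary representation [18]. To our knowledge, no complete classification was known for a diffeomorphism group.

In this paper, we give one for the $C^1$ diffeomorphism group of every closed connected manifold of dimension at least two (Theorem 3.1). The representations in the list are of the classical type found in [6, 13, 23]. The new statement is that there are no others, with no hypothesis beyond strong continuity. Thus every way of representing $C^1$ dynamics by unitary operators, continuously and compatibly with composition, follows finitely many trajectories and their linearizations. From this we obtain an ergodicity theorem (Theorem 3.5), the general form of a coordinate-free kernel (Corollary 3.7), and a rigidity theorem for kernels on dynamical systems (Theorem 3.8).

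The paper is arranged as follows. Section 2 introduces weighted Perron-Frobenius operators. Section 3 states the classification and derives its consequences. Section 4 compares them with existing metrics, Section 5 treats rotations, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Perron-Frobenius operators on configuration spaces

Let $M$ be a closed connected smooth manifold of dimension $d\ge2$, with an auxiliary Riemannian metric. Let $G$ be an open subgroup of $\mathrm{Diff}^1(M)$ in the $C^1$ topology, for example the whole group or its identity component $G_0$. A prime denotes a derivative.

A *representation* is a strongly continuous unitary representation on a separable complex Hilbert space. Separability is harmless, since cyclic representations of $G$ are separable. We use the standard fact that a representation of a dense subgroup of a metrizable group extends uniquely to the whole group.

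For an open set $U\subset M$, let $G(U)$ be the group of diffeomorphisms joined to the identity by a continuous path of $C^1$ diffeomorphisms supported in one compact subset of $U$. Then $G(M)=G_0$ and $gG(U)g^{-1}=G(gU)$.

Let $X_n$ be the manifold of $n$-element subsets of $M$, with $X_0=\{\emptyset\}$. The group $G_0$ acts transitively on $X_n$. Fix $c\in X_n$, let $G_c\subset G$ be its stabilizer, and define
$$L_n:=G_c\big/\,\overline{G(M\setminus c)}.$$
In particular, $L_0=G/G_0$.

**Proposition 2.1.** *Taking derivatives at the points of $c$ defines an open continuous homomorphism $L_n\to GL_d(\mathbb R)^n\rtimes S_n$ with countable discrete kernel. Hence $L_n$ is a Lie group locally isomorphic to $GL_d(\mathbb R)^n$.*

*Proof.* See Appendix B. ∎

Let $\tau$ be a representation of $L_n$ on a Hilbert space $V$, regarded as a representation of $G_c$. Choose a $\sigma$-finite measure $m$ in the Lebesgue class on $X_n$, and a Borel map $s:X_n\to G$ with $s(x)c=x$. The *weighted Perron-Frobenius operator* of $g\in G$ acts on $L^2(X_n,m;V)$ by
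$$(\pi_\tau(g)\psi)(gx)=J_g(x)^{-1/2}\,\tau\big(s(gx)^{-1}g\,s(x)\big)\,\psi(x), \tag{1}$$
where $J_g$ is the Jacobian of $g$ on $(X_n,m)$. This is the representation induced from $\tau$. Changing $m$ or $s$ conjugates it by a multiplication operator. If $n=1$ and $\tau$ is trivial, then $|\pi_\tau(g)\psi|^2$ is the image of the density $|\psi|^2$ under the classical Perron-Frobenius operator.

For $n\ge1$, define a measure on $M$ by
$$\rho_\psi(B):=\frac1n\int_{X_n}\#(x\cap B)\,\|\psi(x)\|^2\,dm(x). \tag{2}$$
It is absolutely continuous, has mass $\|\psi\|^2$, and satisfies $\rho_{\pi_\tau(g)\psi}=g_*\rho_\psi$.

**Proposition 2.2.** *$\pi_\tau$ is strongly continuous. A vector $\psi$ is fixed by $G(U)$ if and only if it vanishes almost everywhere on $\{x:x\cap U\ne\emptyset\}$.*

*Proof.* See Appendix B. ∎

## 3 Unitary Representations and Coordinate-Free Kernels

We state the classification in Subsection 3.1. We then derive the ergodicity theorem in Subsection 3.2 and the results on kernels in Subsection 3.3.

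### 3.1 Classification

**Theorem 3.1.**

1. *Every representation of $G$ is equivalent to $\bigoplus_{n\ge0}\pi_{\tau_n}$, where $\tau_n$ is a possibly zero representation of $L_n$.*
2. *The bounded intertwiners from $\bigoplus\pi_{\tau_n}$ to $\bigoplus\pi_{\tilde\tau_n}$ are exactly the operators that act pointwise by a bounded sequence of intertwiners from $\tau_n$ to $\tilde\tau_n$.*

*In particular, the $\tau_n$ are unique up to equivalence, and $\tau\mapsto\pi_\tau$ is a bijection of unitary duals*
$$\bigsqcup_{n\ge0}\widehat{L_n}\;\longrightarrow\;\widehat G .$$

The proof has three steps. Fix a representation $\pi$ of $G$ on $\mathcal H$, and let $P_U$ be the orthogonal projection onto the vectors fixed by $G(U)$. To our knowledge, the use of these vectors to localize a representation goes back to Ismagilov [9]. Let $\mathcal F$ be the space of closed subsets of $M$ with the Hausdorff topology, the empty set being an isolated point.

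**Proposition 3.2.** *There is a unique projection-valued measure $E$ on $\mathcal F$ such that*
$$E\{Z:Z\cap U=\emptyset\}=P_U$$
*for every open $U$. It satisfies $\pi(g)E(\mathcal B)\pi(g)^{-1}=E(g\mathcal B)$.*

*Proof.* See Appendix C. ∎

**Proposition 3.3.** *The measure $E$ is concentrated on the finite subsets of $M$.*

*Proof.* See Appendix D. ∎

This is the main step. A spectral gap shows that a ball meeting $Z$ responds by a definite amount to a fixed finite set of diffeomorphisms, rescaled to that ball. Rescaling does not increase $C^1$ size, and neither does acting in many disjoint balls at once. Continuity therefore limits the number of balls that can meet $Z$, uniformly in their radius.

**Proposition 3.4.** *The restriction of $\pi$ to $E(X_n)\mathcal H$ is equivalent to $\pi_\tau$ for a representation $\tau$ of $L_n$.*

*Proof.* See Appendix E. ∎

*Proof of Theorem 3.1.* Propositions 3.2 and 3.3 give an invariant decomposition $\mathcal H=\bigoplus_nE(X_n)\mathcal H$. Proposition 3.4 then gives the first assertion. The second is proved in Appendix F. ∎

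### 3.2 Ergodicity

By Moore's theorem [19], in a representation of a connected simple Lie group with finite center, a vector fixed by an unbounded cyclic subgroup is fixed by the whole group. The following is its counterpart for diffeomorphisms.

**Theorem 3.5.** *For $f\in G$, the following are equivalent.*

1. *$f$ preserves no absolutely continuous probability measure on $M$.*
2. *In every representation $\pi$ of $G$, each vector $v$ for which $\{\pi(f)^kv:k\ge0\}$ is relatively compact is fixed by $G_0$.*

*Proof.* Assume 1. Write $v=\sum_n\psi_n$ according to Theorem 3.1, and put $\rho_v=\sum_{n\ge1}\rho_{\psi_n}\in L^1(M)$. By (2),
$$\|\rho_v-\rho_w\|_{L^1}\le(\|v\|+\|w\|)\,\|v-w\|.$$
So the densities $f_*^k\rho_v=\rho_{\pi(f)^kv}$ lie in a compact subset of $L^1(M)$. Its closed convex hull is compact, and hence their Cesàro averages have a limit point in $L^1(M)$. This is an $f$-invariant nonnegative density of mass $\sum_{n\ge1}\|\psi_n\|^2$. It must vanish, so $v=\psi_0$, which is fixed by $G_0$.

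Conversely, take $n=1$ and $\tau$ trivial. The square root of an invariant probability density is fixed by $f$, but not by $G_0$, by Proposition 2.2. ∎

Avila and Bochi [1] proved that the $C^1$ self-maps of a compact manifold with no absolutely continuous invariant probability measure form a residual set. Diffeomorphisms are open among $C^1$ maps, so condition 1 holds on a residual subset of $\mathrm{Diff}^1(M)$. For instance, a generic $f\in G_0$ is weakly mixing in every continuous ergodic probability-preserving action of $G_0$. See [2] for constructions of such actions.

### 3.3 Coordinate-free kernels

Let $\mathscr T$ be a separable topological space with a continuous action of $G$. The main example is the space of triples $D=(f,h,\mathbf x)$ consisting of a $C^1$ map, a $C^1$ observable $h:M\to\mathbb R^q$ and initial values $\mathbf x\in M^N$. Here $gD=(gfg^{-1},h\circ g^{-1},g\mathbf x)$.

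**Definition 3.6.** A *coordinate-free kernel* on $\mathscr T$ is a continuous positive definite kernel $\kappa$ such that $\kappa(gD_1,gD_2)=\kappa(D_1,D_2)$ for all $g\in G$.

**Corollary 3.7.** *Every coordinate-free kernel has the form*
$$\kappa(D_1,D_2)=\sum_{n\ge0}\int_{X_n}\big\langle\Psi_n(D_1)(x),\Psi_n(D_2)(x)\big\rangle\,dm(x), \tag{3}$$
*where $\tau_n$ is a representation of $L_n$ on $V_n$, and $\Psi_n:\mathscr T\to L^2(X_n;V_n)$ is continuous with $\Psi_n(gD)=\pi_{\tau_n}(g)\Psi_n(D)$.*

*Proof.* Let $D\mapsto v_D$ be the feature map into the RKHS of $\kappa$. It is continuous, and its image spans a dense subspace. By invariance, $\pi(g)v_D:=v_{gD}$ extends to a representation of $G$. Apply Theorem 3.1. ∎

For an invertible system given by its law and initial values alone, only the term $n=0$ survives. Let $1\le r\le\infty$ and $N\ge0$. Give $\mathscr T^r_N:=\mathrm{Diff}^r(M)\times M^N$ the topology induced from $\mathrm{Diff}^1(M)\times M^N$, and put $g(f,\mathbf x)=(gfg^{-1},g\mathbf x)$.

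**Theorem 3.8.** *Let $\kappa$ be a continuous positive definite kernel on $\mathscr T_N^r$ with $\kappa(gD_1,gD_2)=\kappa(D_1,D_2)$ for all $g\in\mathrm{Diff}^r(M)$. Then*
$$\kappa(g_1D_1,g_2D_2)=\kappa(D_1,D_2)\qquad\text{for all }g_1,g_2\in G_0\cap\mathrm{Diff}^r(M).$$
*In particular, the pseudo-metric induced by $\kappa$ vanishes between $D$ and $g_1D$.*

*Proof.* As above, we obtain a feature map $v_{f,\mathbf x}\in\mathcal H$ and a representation $\pi$ of $\mathrm{Diff}^r(M)$ that is continuous in the $C^1$ topology. By density, $\pi$ extends to $\mathrm{Diff}^1(M)$.

The map $f\mapsto(\mathbf x\mapsto v_{f,\mathbf x})$ into the Banach space $C(M^N,\mathcal H)$ is continuous. By Kuratowski's extension theorem [12, Theorem 3.8], it extends continuously to a $G_\delta$ set $\mathcal R\subset\mathrm{Diff}^1(M)$ containing $\mathrm{Diff}^r(M)$. Using $f$ itself as a change of coordinates gives
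$$\pi(f)v_{f,\mathbf x}=v_{f,f\mathbf x},$$
and this identity persists on $\mathcal R$ by continuity. Since $M^N$ is compact, the $\pi(f)$-orbit of $v_{f,\mathbf x}$ is relatively compact.

By Theorem 3.5, the theorem of Avila and Bochi, and Baire's theorem, all the $v_{f,\mathbf x}$ are fixed by $G_0$ for a dense set of $f\in\mathcal R$. By continuity, they are fixed for every $f\in\mathcal R$. ∎

## 4 Relation to Existing Metrics on Dynamical Systems

Martin's metric gives examples of the term $n=0$ in (3), and the determinant kernel gives an example of the term $n=1$.

### 4.1 Relation to Martin's metric

Let $\chi$ be a continuous conjugation-invariant map from $GL_d(\mathbb R)$ to a Hilbert space, vanishing near the matrices with eigenvalue $1$. For a diffeomorphism $f$, put
$$v_f:=\sum_{f(p)=p}\chi(f'(p)). \tag{4}$$
The fixed points with $f'(p)\in\operatorname{supp}\chi$ are nondegenerate and form a compact set, so they are finite in number. By compactness and the implicit function theorem, $v_f$ is continuous in $f$. Hence $\exp(-\|v_{f_1}-v_{f_2}\|^2)$ is a coordinate-free kernel.

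Take $\chi(A)=b(A)\,(k^{-1/2}\operatorname{tr}A^k)_{k\ge1}$, where $b$ is a continuous function of the spectral radius with compact support in $[0,1)$. Suppose that $f_i$ has a single attracting hyperbolic fixed point, with derivative $A_i$ and $b(A_i)=1$. Then
$$\|v_{f_1}-v_{f_2}\|^2=\sum_{k\ge1}\frac1k\,\big|\operatorname{tr}A_1^k-\operatorname{tr}A_2^k\big|^2 .$$
This is Martin's squared distance between the AR models whose poles are the eigenvalues of $A_1$ and $A_2$. Martin's metric ignores a change of coordinates in either system separately. Theorem 3.8 shows that every coordinate-free kernel on diffeomorphisms shares this property, for changes isotopic to the identity.

### 4.2 Relation to the Binet-Cauchy kernels

Now let $D=(f,h)$ include a $C^1$ observable $h:M\to\mathbb R^q$. Define
$$O_D(p):=\big((h\circ f^t)'(p)\big)_{0\le t<T}:T_pM\to\mathbb R^{qT},\qquad \mathfrak K(D_1,D_2;p):=\det\big(O_{D_2}(p)^*O_{D_1}(p)\big).$$
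For linear systems this formula is the kernel $\mathfrak K_d^T$ of [7]. With the convention $0/0=0$, put
$$\kappa(D_1,D_2):=\int_M\frac{\mathfrak K(D_1,D_2;p)}{\mathfrak K(D_1,D_1;p)^{1/4}\,\mathfrak K(D_2,D_2;p)^{1/4}}\,dp .$$
Its feature map is $\omega_D/|\omega_D|^{1/2}$, where $\omega_D=\bigwedge^dO_D$. This transforms as in (1), with $n=1$ and $\tau$ a multiple of $\operatorname{sign}\det$. So $\kappa$ is coordinate-free.

By Proposition 2.2, $\kappa$ separates $D$ from some of its $G_0$-conjugates whenever $\omega_D\neq0$. Thus the terms $n\ge1$ of (3) do occur once an observable is part of the data.

## 5 Illustrative Example: Rotation of the Riemann Sphere

Let $M=\mathbb C\cup\{\infty\}$ and $R_\alpha(z)=\alpha z$ with $|\alpha|=1$. On the unit disk with the Szegő kernel, the kernel $\mathscr A_1$ of [7] between $(R_\alpha,z)$ and $(R_\alpha,w)$ equals
$$\frac{(1-|z|^2)(1-|w|^2)}{|1-z\overline w|^2}.$$
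This dependence on initial values cannot occur without an auxiliary structure. In fact, some coordinate-free kernel on $\mathscr T^1_1$ separates $(R_\alpha,z)$ from $(R_\beta,w)$ if and only if $\beta\notin\{\alpha,\overline\alpha\}$.

To see this, let $z,w\notin\{0,\infty\}$. The maps $\zeta\mapsto w\zeta/z$ and $\zeta\mapsto zw/\zeta$ lie in $G_0$. They carry $(R_\alpha,z)$ to $(R_\alpha,w)$ and to $(R_{\overline\alpha},w)$. By Theorem 3.8 and continuity, these systems are never separated, for any $z,w$.

If $\operatorname{Re}\alpha\ne\operatorname{Re}\beta$, we may assume $\alpha\neq1$. In (4), let $\chi$ be a narrow bump function of $(\operatorname{tr}A,\det A)$ equal to $1$ at $(2\operatorname{Re}\alpha,1)$. Then $v_{R_\alpha}=2$ and $v_{R_\beta}=0$.

## 6 Conclusions

We reduced the unitary representation theory of $\mathrm{Diff}^1(M)$ to that of the Lie groups $L_n$, for closed manifolds of dimension at least two. This gave the general form of a coordinate-free kernel, and showed that on diffeomorphisms such kernels depend only on $G_0$-conjugacy classes.

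The $C^1$ topology is essential to the classification. Finer topologies admit further representations, involving higher jets [13] or infinitely many points [9]. We do not know whether Theorem 3.8 holds for kernels that are only $C^2$-continuous, or whether Theorem 3.1 has an analogue for the circle.

## A Preliminaries on $C^1$ diffeomorphisms

A *chart* is a smooth open embedding $\sigma:\mathbb R^d\to M$. Through a chart, a compactly supported diffeomorphism of $\mathbb R^d$ is regarded as one of $M$. We write $B_R\subset\mathbb R^d$ for the open ball of radius $R$ about $0$.

Fix a Riemannian distance on $TM$, and put
$$|g|:=\sup\{\operatorname{dist}(g'u,u):u\in TM,\ \|u\|\le1\}.$$
The sets $\{|g|<\delta\}$ form a neighborhood basis of the identity. We use five elementary facts.

**(A1)** If $g_1,\dots,g_k$ have disjoint supports, then $|g_1\cdots g_k|=\max_j|g_j|$.

**(A2)** There is an open neighborhood $\mathcal O$ of the identity such that $g\in\mathcal O$ and $\operatorname{supp}g\subset U$ imply $g\in G(U)$.

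Indeed, $g(p)=\exp_p\xi(p)$ for a $C^1$-small vector field $\xi$, and $\exp(t\xi)$, $0\le t\le1$, is the required path.

**(A3)** If $U=\bigcup_iU_i$, then the groups $G(U_i)$ generate $G(U)$.

By subdividing a path, it suffices to treat $g=\exp\xi$ with $\xi$ arbitrarily small and supported in a given compact set $K\subset U$. Choose smooth functions $\chi_1,\dots,\chi_k$ with sum $1$ on $K$, each compactly supported in some $U_i$. Put $g_j=\exp((\chi_1+\dots+\chi_j)\xi)$. Then $g_{j-1}^{-1}g_j$ lies in $\mathcal O$ and is supported in $\operatorname{supp}\chi_j$.

**(A4)** In a chart, $G(\mathbb R^d)$ is generated by the compactly supported diffeomorphisms $x\mapsto x+\phi(x)e$, where $e$ is a standard basis vector.

For $g$ near the identity, let $g_i$ have the first $i$ components of $g$ and the remaining components of the identity. Then $g_ig_{i-1}^{-1}$ changes only the $i$-th coordinate.

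**(A5)** Fix charts in the source and target of $g\in G$, and a compact set $K$ near which $g$ is expressed in them. Then $g$ is a $C^1$ limit of elements of $G$ that are affine on open cubes covering $K$ up to arbitrarily small measure. It is also a limit of elements that agree with its first-order Taylor polynomials near finitely many prescribed points.

Take disjoint cubes of side $\eta$ near $K$. On each, replace $g$ by $g+\chi\cdot(\ell-g)$. Here $\ell$ is the Taylor polynomial at the center, and $\chi$ is a rescaled cutoff equal to $1$ on the concentric cube of side $(1-\theta)\eta$. For fixed $\theta$, uniform continuity of $g'$ shows that the change tends to zero in $C^1$ as $\eta\to0$. Since $G$ is open in $C^1(M,M)$, both assertions follow. The same applies to finitely many disjoint charts.

**Affine maps inside a ball.** Fix a smooth radial diffeomorphism $\Phi:\mathbb R^d\to B_1$ with
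$$\Phi(x)=(1-|x|^{-1/2})\,x/|x|\qquad(|x|\ge4).$$
For $|x|\ge4$, the radial eigenvalue of $\Phi'(x)$ is $\frac12|x|^{-3/2}$, and the other eigenvalues are comparable to $|x|^{-1}$. With $\langle x\rangle=1+|x|$, we have
$$\|\Phi''(x)\|\le C\langle x\rangle^{-2},\qquad\|\Phi'(x)^{-1}\|\le C\langle x\rangle^{3/2}. \tag{5}$$
Consequently,
$$\|\Phi'(x+a)\Phi'(x)^{-1}-I\|\le C_R\,|a|\,\langle x\rangle^{-1/2}\qquad(|a|\le R). \tag{6}$$

Define $t_a(\Phi(x))=\Phi(x+a)$ on $B_1$, and let $t_a$ be the identity elsewhere. As $|y|\uparrow1$, we have $t_a(y)-y\to0$, and $t_a'(y)\to I$ by (6). So $t_a$ is a $C^1$ diffeomorphism supported in $\overline{B_1}$. By (6) again, $a\mapsto t_a$ is a $C^1$-continuous homomorphism.

Write points near the unit sphere as $(1-\varrho)\theta$ with $|\theta|=1$. In these coordinates, the image under $\Phi$ of a linear vector field $x\mapsto Ax$ is
$$\dot\varrho=-\tfrac12\varrho\,\langle A\theta,\theta\rangle,\qquad\dot\theta=A\theta-\langle A\theta,\theta\rangle\theta .$$
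It is tangent to the sphere and extends smoothly across it. Cut off the extension so that it is supported in $B_{3/2}$. For the matrix unit $A=e_ie_j^\top$, $i\ne j$, let $u_{ij}$ be the time-one map. Then
$$u_{ij}\,t_a\,u_{ij}^{-1}=t_{a+a_je_i}, \tag{7}$$
since this holds on $B_1$ and both sides are the identity outside it. Put $S_0=\{u_{ij}:i\ne j\}$.

**Coordinates near a configuration.** For $c=\{p_1,\dots,p_n\}$, choose charts $\sigma_i$ with disjoint images and $\sigma_i(0)=p_i$. Identify $Y_i=\sigma_i(B_1)$ with $\mathbb R^d$ through $\sigma_i\Phi$. The configurations with one point in each $Y_i$ form an open set $Y\cong\mathbb R^{dn}$ of $X_n$, with $c=0$.

Taking products of the above translations gives a continuous homomorphism $\mathbb R^{dn}\ni y\mapsto t_y\in G_0$, which acts on $Y$ by translations. So $G_0$ has open orbits in the connected manifold $X_n$, and is transitive. Countably many sets $gY$ cover $X_n$, and $x\mapsto g\,t_{g^{-1}x}$ is a continuous choice of $s$ on $gY$.

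For $A=(A_1,\dots,A_n)$ near the identity of $GL_d(\mathbb R)^n$, define $\lambda(A)\in G_c$ by $p\mapsto p+\chi(p)(A_i-I)p$ on $Y_i$, and by the identity elsewhere. Here $\chi$ is a fixed compactly supported cutoff equal to $1$ near $0$. The map $\lambda$ is continuous.

## B Proofs of Propositions 2.1 and 2.2

*Proof of Proposition 2.1.* The derivative homomorphism $j:G_c\to GL_d(\mathbb R)^n\rtimes S_n$ is continuous and trivial on $\overline{G(M\setminus c)}$. It is open, because $\lambda$ is a continuous local section.

If $g\in\mathcal O\cap\ker j$, then (A5) approximates $g$ by elements of $\mathcal O$ that are the identity near $c$. These lie in $G(M\setminus c)$ by (A2). Hence $\overline{G(M\setminus c)}$ is open in $\ker j$. The kernel in $L_n$ is therefore discrete, and it is countable because $G$ is second countable. ∎

*Proof of Proposition 2.2.* The case $n=0$ is clear. For $n\geq1$, fix $g_0\in G$, and choose $m$ smooth and $s$ continuous on $g_0Y$. Let $\psi$ be continuous with compact support there. As $g\to\mathrm{id}$, formula (1) shows that $\pi_\tau(g)\psi\to\psi$ uniformly, with supports in a fixed compact set. So all vectors supported in $g_0Y$ have continuous orbit maps. These subspaces span a dense subspace as $g_0$ varies, which proves continuity.

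If $g\in G(U)$ and $x\cap U=\emptyset$, then $g$ is the identity near $x$, and $s(x)^{-1}g\,s(x)\in G(M\setminus c)$. Hence vectors supported on such $x$ are fixed.

Conversely, if $\psi$ is fixed by $G(U)$, then so is $\rho_\psi$. A small closed ball in $U$ can be mapped by $G(U)$ to sets of arbitrarily small volume. Absolute continuity gives $\rho_\psi(U)=0$, as required. ∎

## C Proof of Proposition 3.2

By (A3),
$$P_{\bigcup_iU_i}=\bigwedge_iP_{U_i}. \tag{8}$$
Also, $P_U$ belongs to the von Neumann algebra generated by $\pi(G(U))$. For disjoint open sets these algebras commute.

**Lemma C.1.** *If $\Sigma\subset M$ is a closed smooth hypersurface, then $P_{U\setminus\Sigma}=P_U$.*

*Proof.* Let $w$ be fixed by $G(U\setminus\Sigma)$. Around a point of $U\cap\Sigma$, choose a chart inside $U$ in which the point is $0$ and $\Sigma=\{x_1=0\}$. By (A3), it suffices to show that $w$ is fixed by $G(Q)$, where $Q=(-1,1)^d$.

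Choose $b_\varepsilon\in G(\mathbb R^d)$ that equal translation by $-\varepsilon e_1$ on $[-3,3]^d$ and tend to the identity as $\varepsilon\to0$. Since $w$ is fixed by $G(\{x_1>0\})$, the vector $w_\varepsilon=\pi(b_\varepsilon)w$ is fixed by $G(W_\varepsilon)$, where
$$W_\varepsilon=(-\varepsilon,2)\times(-2,2)^{d-1}.$$
Let $\chi\ge0$ be smooth, compactly supported in $W_\varepsilon$, and equal to $1$ on $[-\varepsilon/2,1]\times[-1,1]^{d-1}$. The time-two map $k$ of the field $-\chi e_1$ lies in $G(W_\varepsilon)$ and sends $Q$ into $\{x_1<0\}$.

For $g\in G(Q)$, the element $kgk^{-1}$ therefore fixes $w$. Hence
$$\|\pi(g)w-w\|\le2\|\pi(k)w-w\|\le4\|w_\varepsilon-w\|.$$
Let $\varepsilon\to0$. ∎

Choose a countable base $U_1,U_2,\dots$ of $M$ consisting of balls with smooth boundary. By Lemma C.1 and (8),
$$P_{U_i}=P_{U_i\cap U_j}\wedge P_{U_i\setminus\overline{U_j}}.$$
The first factor dominates $P_{U_j}$, and the second belongs to an open set disjoint from $U_j$. Both commute with $P_{U_j}$. So the $P_{U_i}$ commute and have a joint spectral measure on $\{0,1\}^{\mathbb N}$.

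By (8), almost every $\omega\in\{0,1\}^{\mathbb N}$ has the following property: if $U_j$ is covered by finitely many $U_i$ with $\omega_i=1$, then $\omega_j=1$. For such $\omega$, put
$$Z(\omega)=M\setminus\bigcup_{\omega_i=1}U_i.$$
By compactness, $Z(\omega)\cap U=\emptyset$ holds exactly when $\omega_j=1$ for all $j$ with $\overline{U_j}\subset U$. This event has spectral projection $P_U$, by (8).

The sets $\{Z:Z\cap U=\emptyset\}$ are closed under finite intersections and generate the Borel sets of $\mathcal F$. Thus $Z(\cdot)$ is measurable, the image measure $E$ has the required values, and $E$ is unique. Covariance follows from uniqueness and from $\pi(g)P_U\pi(g)^{-1}=P_{gU}$. ∎

## D Proof of Proposition 3.3

We use the following observation. Suppose that $0\le A_j\le B_j$ lie in a von Neumann algebra $\mathcal M_j$, and that these algebras commute for distinct $j$. Then
$$\prod_jA_j\le\prod_jB_j, \tag{9}$$
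as one sees by replacing one factor at a time.

The first lemma is a noncommutative form of the classical principle that unconditional convergence in probability forces square summability.

**Lemma D.1.** *Let $\Lambda$ be a connected topological group and $S\subset\Lambda$ a finite set. Let $\mathcal I$ be a family of homomorphisms $\iota:\Lambda\to G$ with $\sup_\iota|\iota(a)|\to0$ as $a\to1$. Suppose that all elements of $\iota(\Lambda)$ are supported in a compact set $K_\iota$, and put*
$$\Delta_\iota=\sum_{a\in S}\big(1-\pi(\iota a)\big)^*\big(1-\pi(\iota a)\big).$$

1. *For every unit vector $v$ and $\varepsilon>0$, there is $b\in(0,1)$ such that $b\Delta_\iota\le1$ for all $\iota$, and*
$$\Big\langle\prod_{j=1}^k(1-b\Delta_{\iota_j})\,v,\,v\Big\rangle\ge1-\varepsilon$$
*for every $k$ and all $\iota_1,\dots,\iota_k$ with pairwise disjoint $K_{\iota_j}$.*
2. *For an infinite sequence with pairwise disjoint $K_{\iota_j}$, we have $\pi(\iota_ja)\to1$ strongly for each $a\in S$.*

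*Proof.* Choose $\delta$ such that $|g|<\delta$ implies $\operatorname{Re}\langle\pi(g)v,v\rangle\ge1-\varepsilon$. A connected group is generated by any neighborhood of the identity. So there is a nonempty finite symmetric set $F\subset\Lambda$ such that $|\iota a|<\delta$ for all $a\in F$ and $\iota\in\mathcal I$, and each element of $S$ is a word in $F$ of length at most some $\ell\geq1$. Put
$$Q_\iota=\frac1{4\,\#F}\sum_{a\in F}\big(1-\pi(\iota a)\big)^*\big(1-\pi(\iota a)\big).$$
Then $0\le Q_\iota\le1$. The triangle inequality gives $b\Delta_\iota\le Q_\iota$ with $b=(4\ell^2\,\#F\,\#S)^{-1}$. Moreover,
$$1-Q_\iota=\frac12+\frac1{2\,\#F}\sum_{a\in F}\pi(\iota a).$$
By (A1), $\prod_j(1-Q_{\iota_j})$ is a convex combination of operators $\pi(g)$ with $|g|<\delta$. Its expectation in $v$ is at least $1-\varepsilon$, and (9) gives assertion 1.

For assertion 2, regard the commuting operators $\Delta_{\iota_j}$ as uniformly bounded nonnegative random variables under their joint spectral measure in $v$. The product $\prod_j(1-b\Delta_{\iota_j})$ vanishes where $\sum_j\Delta_{\iota_j}=\infty$. So this event has probability at most $\varepsilon$, for every $\varepsilon$. Hence $\Delta_{\iota_j}\to0$ almost surely, and $\langle\Delta_{\iota_j}v,v\rangle\to0$. ∎

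The next lemma follows Mautner's argument [17]. Here the conjugates do not tend to the identity in the group, and Lemma D.1 is used instead.

**Lemma D.2.** *In any chart, a vector $w$ fixed by all the $t_a$ is fixed by $G(B_1)$.*

*Proof.* Fix $R\ge2$ and a standard basis vector $e$. Let $\Lambda$ be the group of $C^1$ diffeomorphisms $g(x)=x+\phi(x)e$ supported in $\overline{B_R}$. It is defined by the convex condition $\partial_e\phi>-1$, so it is connected. For $j\ge1$, put $a_j=3Rje$ and
$$\iota_j(g)=t_{a_j}\,\Phi g\Phi^{-1}\,t_{a_j}^{-1}.$$
These maps are supported in the disjoint compact sets $\Phi(a_j+\overline{B_R})$. For $|x|\le R$, the derivative of $\iota_j(g)$ at $\Phi(a_j+x)$ is
$$\Phi'(a_j+g(x))\,\Phi'(a_j+x)^{-1}+\big[\Phi'(a_j+g(x))\,e\big]\big[\phi'(x)\,\Phi'(a_j+x)^{-1}\big].$$
By (6), the first term is $I+O_R(\|\phi\|_\infty)$. Since $e$ is the radial direction at $a_j$, (5) gives
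$$|\Phi'(a_j+g(x))e|\le|\Phi'(a_j)e|+C_R|a_j|^{-2}\le C_R|a_j|^{-3/2}.$$
By (5) again, the second term is $O_R(\|\phi'\|_\infty)$. Thus $\|\iota_j(g)-\mathrm{id}\|_{C^1}\le C_R\|\phi\|_{C^1}$ uniformly in $j$, and Lemma D.1 applies. For each $g\in\Lambda$, we obtain
$$\|\pi(\Phi g\Phi^{-1})w-w\|=\|\pi(\iota_jg)w-w\|\longrightarrow0.$$
So $\Phi g\Phi^{-1}$ fixes $w$. By (A4), these maps generate $G(B_1)$ as $R$ and $e$ vary. ∎

We now use the argument of Kazhdan and Burger [11, 4] for relative property (T). It requires $d\ge2$.

**Lemma D.3.** *There is $c_d\in(0,1)$, depending only on $d$, such that in every chart*
$$\sum_{u\in S_0}(1-\pi(u))^*(1-\pi(u))\;\ge\;c_d\,(1-P_{B_1}).$$

*Proof.* Consider the projective maps $A_{ij}[\xi]=[\xi-\xi_ie_j]$, $i\ne j$, of $\mathbb{RP}^{d-1}$. A point with $\xi_i\ne0$ tends to $[e_j]$ under iteration of $A_{ij}$, so it is not recurrent. By Poincaré recurrence, a probability measure invariant under all the $A_{ij}$ would be carried by $\bigcap_i\{\xi_i=0\}=\emptyset$. By weak compactness, there is therefore $\delta_d\in(0,1)$ such that every probability measure $\nu$ satisfies
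$$\max_{i\ne j}\ \sup_{\mathcal B}\,|(A_{ij})_*\nu(\mathcal B)-\nu(\mathcal B)|\ge\delta_d .$$

Let $P$ be the projection onto the vectors fixed by all the $t_a$. By (7), it commutes with $\pi(S_0)$. If $w$ is a unit vector with $Pw=0$, its spectral measure for $a\mapsto\pi(t_a)$ has no atom at $0$. It therefore projects to a probability measure $\nu_w$ on $\mathbb{RP}^{d-1}$.

By (7), $\nu_{\pi(u_{ij})w}=(A_{ij})_*\nu_w$. On every Borel set, this measure differs from $\nu_w$ by at most $2\|\pi(u_{ij})w-w\|$. Hence the operator in the statement is at least $(\delta_d^2/4)(1-P)$. Finally, $P\le P_{B_1}$ by Lemma D.2. ∎

*Proof of Proposition 3.3.* Fix a unit vector $v$ and put $\mu=\langle E(\cdot)v,v\rangle$. Fix a chart $\sigma$ and let $K=[0,1]^d$. Since $M$ is compact, it suffices to show that $Z\cap\sigma(K)$ is finite for $\mu$-almost every $Z$.

Let $\Lambda$ be the identity component of the group of $C^1$ diffeomorphisms of $\mathbb R^d$ supported in $\overline{B_{3/2}}$. It contains $S_0$. For $0<\eta\le1$ and $z$ within distance $1$ of $K$, let $\iota_{z,\eta}:\Lambda\to G$ be given by the chart $y\mapsto\sigma(z+\eta y)$.

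Rescaling preserves $\sup\|g'-I\|$ and does not increase $\sup|g-\mathrm{id}|$. So the whole family $\{\iota_{z,\eta}\}$ satisfies the hypothesis of Lemma D.1. Given $\varepsilon>0$, take $b$ from that lemma with $S=S_0$, and choose $k$ with $(1-bc_d)^k\le1/2$. Neither depends on $\eta$.

The balls $z+B_\eta$, with $z\in(\eta/d)\mathbb Z^d$ within distance $\eta$ of $K$, cover $K$. Divide their centers into $\ell=(4d)^d$ classes modulo $4\eta\mathbb Z^d$. Within a class, the balls $z+B_{2\eta}$ are disjoint. Let $N_\alpha(Z)$ be the number of centers $z$ in class $\alpha$ for which $Z$ meets $\sigma(z+B_\eta)$. By Lemma D.3, (9) and Lemma D.1,
$$
\begin{aligned}
\int(1-bc_d)^{N_\alpha}\,d\mu
&=\Big\langle\prod_{z\in\alpha}\Big(1-bc_d\big(1-P_{\sigma(z+B_\eta)}\big)\Big)v,v\Big\rangle\\
&\ge\Big\langle\prod_{z\in\alpha}\big(1-b\Delta_{\iota_{z,\eta}}\big)v,v\Big\rangle\ \ge\ 1-\varepsilon .
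\end{aligned}
$$
Thus $\mu\{N_\alpha\ge k\}\le2\varepsilon$, and so $\mu\{\sum_\alpha N_\alpha\ge\ell k\}\le2\ell\varepsilon$ for every $\eta$.

If $Z\cap\sigma(K)$ is infinite, then $\sum_\alpha N_\alpha(Z)\to\infty$ as $\eta\to0$. By Fatou's lemma, this event has measure at most $2\ell\varepsilon$. Since $\varepsilon$ is arbitrary, it is null. ∎

## E Proof of Proposition 3.4

For $n=0$, the space $E(X_0)\mathcal H=P_M\mathcal H$ carries a representation of $G/G_0=L_0$. Let $n\ge1$, and use $Y\cong\mathbb R^{dn}$ and $t_y$ from Appendix A.

The Stone-von Neumann-Mackey theorem [15] states that a representation of $\mathbb R^k$, together with a translation-covariant projection-valued measure on $\mathbb R^k$, is equivalent to translation and multiplication by indicators on $L^2(\mathbb R^k;V)$ for some $V$. It gives an identification
$$E(Y)\mathcal H=L^2(Y;V)$$
under which $E$ acts by indicators and $\pi(t_y)$ by translations.

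**Step 1: locally linear maps.** Let $\Gamma\subset G_c$ be the subgroup of maps that are linear near the points of $c$, in the coordinates of the $Y_i$. It contains $G(M\setminus c)$ and is dense in $G_c$ by (A5).

An element $\gamma\in\Gamma$ acts on a small ball $W$ about $0\in Y$ as a linear map $A=A_\gamma$. Put $U_A\psi=|\det A|^{-1/2}\psi\circ A^{-1}$. By covariance, $U_A^{-1}\pi(\gamma)$ is a unitary operator of $L^2(W;V)$ that commutes with indicators. It is therefore multiplication by a measurable unitary-valued function $u$.

For small $y$, the diffeomorphism
$$\beta_y=(t_{Ay}\gamma)^{-1}\gamma\,t_y \tag{10}$$
lies in $\mathcal O$ and is the identity on a fixed neighborhood of $c$ in $M$. By (A2) and Proposition 3.2, it fixes all vectors supported in a fixed small ball $W_1$ about $0\in Y$. On those vectors, $\pi(\gamma)\pi(t_y)=\pi(t_{Ay})\pi(\gamma)$.

It follows that $u(x+y)=u(x)$ for each small $y$ and almost every $x\in W_1$. By Fubini's theorem, $u$ is almost everywhere constant near $0$. Call this constant $\tau(\gamma)$. Then
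$$\pi(\gamma)\psi=\big(U_{A_\gamma}\otimes\tau(\gamma)\big)\psi\quad\text{for all }\psi\text{ supported sufficiently near }0. \tag{11}$$
Formula (11) shows that $\tau$ is a homomorphism on $\Gamma$. It is trivial on $G(M\setminus c)$ by Proposition 3.2.

**Step 2: continuity of $\tau$.** For $\gamma=\lambda(A)$ with $A$ near the identity, all the neighborhoods in Step 1 can be chosen independently of $A$. Apply (11) to $\psi=\phi\otimes w$, with a fixed scalar function $\phi\ne0$ of small support. As $A\to I$, both $\pi(\lambda(A))$ and $U_A$ tend strongly to $1$. Hence $\tau(\lambda(A))w\to w$.

Now let $\gamma_j\in\Gamma$ tend to the identity. For large $j$, the map $\lambda(A_{\gamma_j})^{-1}\gamma_j$ lies in $\mathcal O$ and is the identity near $c$. It belongs to $G(M\setminus c)$ by (A2), so
$$\tau(\gamma_j)=\tau(\lambda(A_{\gamma_j}))\to1$$
strongly. Thus $\tau$ extends to a representation of $G_c$. The extension is trivial on $\overline{G(M\setminus c)}$, so it is a representation of $L_n$.

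**Step 3: comparison with $\pi_\tau$.** Realize $\pi_\tau$ with $m$ equal to Lebesgue measure on $Y$, and with $s(y)=t_y$ there. Then $\pi_\tau(t_y)$ acts on $L^2(Y;V)$ by translation. For $\gamma\in\Gamma$ and small $y$, (10) gives $s(\gamma y)^{-1}\gamma\,s(y)=\gamma\beta_y$, and $\tau(\beta_y)=1$. So (11) also holds for $\pi_\tau$.

For $g\in G$, let $R(g)$ be the difference of the compressions of $\pi(g)$ and $\pi_\tau(g)$ to $L^2(Y;V)$. It is strongly continuous in $g$, and $\|R(g)\|\le2$. We claim that $R(g)=0$. By covariance, both compressions annihilate vectors supported in $Y\setminus g^{-1}Y$.

Let $\Omega(g)$ be the open set of $x\in Y\cap g^{-1}Y$ such that $g$ is affine near each point of $x$. For $x\in\Omega(g)$, we have $t_{gx}^{-1}g\,t_x\in\Gamma$. By (11) for both representations, $R(g)$ annihilates vectors supported near $x$. A countable covering shows that it annihilates all vectors supported in $\Omega(g)$.

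Finally, let $\psi$ be supported in a compact set $C\subset Y\cap g^{-1}Y$. The points that occur in configurations of $C$ form a compact subset of $(\bigcup Y_i)\cap g^{-1}(\bigcup Y_i)$. Applying (A5) to this set gives $g_j\to g$ with $m(C\setminus\Omega(g_j))\to0$. Therefore
$$\|R(g)\psi\|=\lim_j\|R(g_j)\psi\|\le2\lim_j\big\|1_{C\setminus\Omega(g_j)}\psi\big\|=0 .$$
This proves the claim.

Consequently, the assignment
$$\sum_i\pi(g_i)\psi_i\longmapsto\sum_i\pi_\tau(g_i)\psi_i,\qquad\psi_i\in L^2(Y;V),$$
is a well-defined isometry. Countably many sets $gY$ cover $X_n$, so its domain is dense in $E(X_n)\mathcal H$ and its range is dense in $L^2(X_n;V)$. It extends to the required unitary equivalence. ∎

## F Proof of the second assertion of Theorem 3.1

By (1), a bounded sequence of intertwiners from $\tau_n$ to $\tilde\tau_n$ acts pointwise as an intertwiner.

Conversely, let $B$ be a bounded intertwiner. Its adjoint is also an intertwiner, so $B$ intertwines the projections $P_U$, and hence the measures $E$. By Proposition 2.2 and the uniqueness in Proposition 3.2, these measures act by indicators. Thus $B$ preserves $n$. For $n=0$ there is nothing more to prove.

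For $n\ge1$, use the realization in Step 3 of Appendix E. Then $B$ maps $L^2(Y;V_n)$ to $L^2(Y;\tilde V_n)$ and commutes with indicators and translations. So it acts there by a constant operator $B_n$, with $\|B_n\|\le\|B\|$.

As shown in Step 3, (11) holds for every induced representation. Hence $B_n\tau_n(\gamma)=\tilde\tau_n(\gamma)B_n$ for $\gamma\in\Gamma$, and by density for $\gamma\in G_c$. The pointwise action of $B_n$ is then an intertwiner that agrees with $B$ on $L^2(Y;V_n)$. This subspace generates $\pi_{\tau_n}$, so the two agree on all of $L^2(X_n;V_n)$.

The statements on uniqueness and on unitary duals follow, the latter by Schur's lemma. ∎
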